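# The Least Degree of a Tractable $k$-Compound of a Difference-Algebraic System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-compound system of Ofir and Margaliot governs $k$-dimensional volumes along a difference-algebraic system. Its coefficients have degree $k$ in the system matrices, but its solutions need not be unique. We find the least degree at which uniqueness can be restored. Consider all real $n\times n$ regular pencils with a given Jordan structure at infinity, having $s<n$ finite eigenvalues, index $\nu$, and $m$ blocks of size $\nu$. For $2\le k\le s$, the least degree of polynomial equations in the volume vector alone that are valid and have unique solutions throughout this class is $n-m+1$. For the corresponding time-varying class it is $(\nu-1)n+s+1$, which can be quadratic in $n$ even for $k=2$. We also construct an additive compound for time-invariant differential-algebraic systems, and prove that its degree is optimal when $n-s\ge2$.

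## 1 Introduction

Compound matrices turn questions about volumes into questions about linear systems. They underlie Muldowney's results on stable subspaces [10] and the theory of $k$-contraction [15]. Ofir and Margaliot [12] extended this approach to the difference-algebraic equation (DAE)
$$Bx(j+1)=Ax(j),\qquad j=0,1,\dots,\tag{1}$$
and its time-varying version
$$B(j+1)x(j+1)=A(j)x(j),\qquad j=0,1,\dots.\tag{2}$$
If the $k$ columns of $X$ solve (2), then $y=X^{(k)}$ solves the *$k$-compound DAE*
$$B^{(k)}(j+1)y(j+1)=A^{(k)}(j)y(j).\tag{3}$$

A system is *tractable* if its solutions are determined by their initial values. This property can be lost in passing to (3). For constant matrices and $k\ge2$, Eq. (3) is non-tractable exactly when $\det A=\det B=0$ [12, Prop. 4]. The extra solutions also defeat the converse of the stability theorem in [12].

This note asks how complicated a tractable replacement for (3) must be. The replacement may depend on the Jordan structure at infinity. It may have any number of equations, of any order, and may be nonlinear in $y$. Like (3), it must have $y$ as its only unknown, be polynomial in the system matrices, and hold in all coordinates. For singular $B$, and $k$ between $2$ and the number of finite eigenvalues, we determine the least possible degree for every such structure. It does not depend on $k$. Below this degree, linear equations cannot restore tractability for even one system on which (3) fails.

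We also treat
$$B\dot x(t)=Ax(t),\qquad t\ge0,\tag{4}$$
for which the definition of an additive compound was left open in [12].

The pencil $A^{(k)}-\lambda B^{(k)}$ appears already in work of Karcanias and Baser [7]. For $k=2$, Kronecker-product versions of the additive pencil are used to detect Hopf bifurcations [9], and Stykel [14] uses spectral projectors to make generalized Lyapunov equations uniquely solvable. Our constructions rely on two standard tools: degrees of minors at infinity [11], and arrays of shifted equations (see [2, 3]).

The main contribution is the lower bounds. The time-invariant argument draws on the fact that low-rank perturbations can alter the largest Jordan blocks of a pencil [1, 4]. The time-varying argument is related to the description by minors of orbit closures of type $A$ quivers [8, 13], although it does not use that description. We are not aware of earlier degree bounds for tractable compounds.

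Section 2 collects background, and Section 3 states the main result. Section 4 gives the constructions, Sections 5 and 6 prove the lower bounds, and Section 7 applies them to stability.

Matrices are real unless stated otherwise. We write $e^i$ for the $i$th canonical vector, $N_\ell$ for the $\ell\times\ell$ nilpotent Jordan block with ones above the diagonal, and $\overline{\mathcal E}$ for the closure of a set $\mathcal E$.

## 2 Preliminaries

### 2.1 Compounds and contraction

The matrix $A^{(k)}$ lists the $k$-minors of $A$, and $(AB)^{(k)}=A^{(k)}B^{(k)}$. We identify $[x^1\ \cdots\ x^k]^{(k)}$ with $x^1\wedge\dots\wedge x^k$. Contraction with a row vector $c$ is the linear map defined by
$$c\lrcorner(x^1\wedge\dots\wedge x^k)=\sum_i(-1)^{i-1}(cx^i)\,x^1\wedge\dots\wedge x^{i-1}\wedge x^{i+1}\wedge\dots\wedge x^k .$$
Write $C\lrcorner y=0$ if $c\lrcorner y=0$ for every row $c$ of $C$. The nonzero coefficients of these equations are, up to sign, entries of $C$. Using a basis adapted to $\ker C$ shows that
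$$C\lrcorner y=0\iff y\in{\textstyle\bigwedge^k}\ker C.\tag{5}$$

### 2.2 Systems with a given structure at infinity

Fix $n$ and a list of positive integers $q=(q_1\ge\dots\ge q_p)$. Let
$$N:=\operatorname{diag}(N_{q_1},\dots,N_{q_p}),\qquad s:=n-\sum_iq_i,\qquad \nu:=q_1,$$
and let $m=m(q)$ be the number of entries of $q$ equal to $\nu$. The class $\mathcal S(q)$ consists of all pairs
$$A=P\operatorname{diag}(J,I)Q,\qquad B=P\operatorname{diag}(I_s,N)Q,$$
with $P,Q$ invertible and $J\in\mathbb R^{s\times s}$ arbitrary. By the Weierstrass form [6, Ch. XII], every regular pencil belongs to exactly one such class. The empty list corresponds to invertible $B$.

The time-varying class $\mathcal S_{\rm tv}(q)$ consists of all sequences
$$A(j)=P(j)\operatorname{diag}(J(j),I)Q(j),\qquad B(j+1)=P(j)\operatorname{diag}(I_s,N)Q(j+1),$$
with $P(j),Q(j)$ invertible and $J(j)$ arbitrary.

Write $Qx=(\xi,w)$, with $\xi\in\mathbb R^s$. In each of (1), (2) and (4), nilpotency of $N$ forces $w=0$, and $\xi$ obeys an ordinary linear system with matrix $J$. Thus all these systems are tractable. Denote the subspace $\{w=0\}$ by $\mathcal V$, or by $\mathcal V(j)$ in the time-varying case.

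Let $q'$ be obtained from $q$ by decreasing one largest entry by one, dropping it if it becomes zero, and reordering. When $n-s\ge2$, put
$$m^*:=\max\{m(q),m(q')\}.$$
Thus $m^*=m$ if $m\ge2$. If $m=1$, then $m^*$ is the number of entries of $q$ that are at least $\nu-1$.

### 2.3 Two facts about polynomials

**(F1)** A polynomial of degree less than $d$ that vanishes whenever fewer than $d$ of its arguments are nonzero is identically zero. Indeed, each monomial involves fewer than $d$ variables, and setting the other variables to zero shows that its coefficient vanishes.

**(F2)** Let $1\le d\le n$. A nonzero polynomial that vanishes on all matrices of rank $d-1$ in $\mathbb C^{n\times n}$ has at least $d!$ terms. This is a theorem of Draisma, Kahle and Wiersig [5, Thm. 3.1].

## 3 The degree of a $k$-compound rule

From now on we assume that $2\le k\le s<n$. A *$k$-trajectory* of a system is a wedge product of $k$ of its solutions.

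**Definition 1.** A *$k$-compound rule* for a class of systems is a set of equations $f(A,B;y)=0$ satisfied by every $k$-trajectory of every system in the class. Each $f$ is a polynomial in finitely many entries of the system matrices and finitely many values $y_\alpha(j)$. For (4), $y$ is smooth, and $f$ may involve finitely many values of $y$ and its derivatives.

The *degree* of the rule is the supremum of the degrees of its equations in the entries of the system matrices. The rule is *linear* if each equation is linear and homogeneous in $y$.

A rule is *tractable* at a system if any two of its solutions with the same $y(0)$ coincide. It is *exact* there if its solution set is the span of the $k$-trajectories. In our classes, exactness implies tractability. For example, (3) is a linear rule of degree $k$.

**Theorem 1.** *Let $2\le k\le s<n$. The least degree of a $k$-compound rule that is tractable at every system in the class is*

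- *(a) $n-m+1$, for (1) on $\mathcal S(q)$;*
- *(b) $n-m^*+1$, for (4) on $\mathcal S(q)$, provided that $n-s\ge2$;*
- *(c) $(\nu-1)n+s+1$, for (2) on $\mathcal S_{\rm tv}(q)$.*

*Each value is attained by an exact, linear, first-order rule.*

The theorem follows from Props. 3, 6 and 8 below.

**Example 1.** Some values of the least degree are as follows.

| $q$ | System (1) | System (4) | System (2) |
|---|---|---|---|
| $(1,\dots,1)$, $p\ge2$ | $s+1$ | $s+1$ | $s+1$ |
| $(2,1,\dots,1)$ | $n$ | $s+2$ | $n+s+1$ |
| $(n-2)$, $n\ge4$, $k=2$ | $n$ | $n$ | $n^2-3n+3$ |

Composing a rule with a fixed map $(A,B,y)\mapsto(PAQ,PBQ,(Q^{-1})^{(k)}y)$, or its time-varying analogue, gives a rule of the same degree. Hence, when studying tractability at a particular system, we may assume that $P=Q=I$.

## 4 Exact $k$-compound rules

### 4.1 Equations for the consistent subspace

Let $\eta_1\ge\dots\ge\eta_n$ be the list of $n-p$ ones followed by $1-q_p,\dots,1-q_1$, and let $\delta_d:=\eta_1+\dots+\eta_d$. Consider the $d$-minors of
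$$[\,A-\lambda B\quad Ax\,]$$
that use the last column. Collect their coefficients of $\lambda^i$, for all $i\ge\delta_d$, in a vector $C_d(A,B)x$. The entries of $C_d$ are homogeneous of degree $d$ in $(A,B)$.

In the time-varying case, let
$$H(j):=\begin{bmatrix}B(j+1)&&&\\-A(j+1)&B(j+2)&&\\&\ddots&\ddots&\\&&-A(j+\nu-1)&B(j+\nu)\end{bmatrix},$$
and $h:=(\nu-1)n+s$. Append the column $(A(j)x,0,\dots,0)$ to $H(j)$, and collect the $(h+1)$-minors that use this column in a vector $C(j)x$.

**Proposition 2.**

1. *On $\mathcal S(q)$, $\ker C_{n-m+1}=\mathcal V$.*
2. *On $\mathcal S(q)$ with $m^*>m$, $\ker C_{n-m^*+1}=\mathcal V\oplus\operatorname{span}(Q^{-1}e^{s+1})$.*
3. *On $\mathcal S_{\rm tv}(q)$, $\ker C(j)=\mathcal V(j)$.*

The proof is in the Appendix.

### 4.2 The multiplicative and additive rules

Define
$$D_k(A,B):=\frac{d}{d\varepsilon}(B+\varepsilon A)^{(k)}\Big|_{\varepsilon=0}.$$
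For $B=I$ this is the usual additive compound $A^{[k]}$. By the product rule, every $k$-trajectory of (4) satisfies
$$B^{(k)}\dot y=D_k(A,B)y.\tag{6}$$

**Proposition 3.** *In the three settings of Thm. 1, the following rules are exact on the whole class:*

- *(a) Eq. (3), together with $C_{n-m+1}\lrcorner y(j)=0$ for all $j$;*
- *(b) Eq. (6), together with $C_{n-m^*+1}\lrcorner y(t)=0$ for all $t$;*
- *(c) Eq. (3), together with $C(j)\lrcorner y(j)=0$ for all $j$.*

*Proof.* Use the coordinates $(\xi,w)$. In (a) and (c), Eq. (5) and Prop. 2 show that the added equations mean $y(j)\in\bigwedge^k\mathbb R^s$. On this space (3) reads $y(j+1)=J^{(k)}(j)y(j)$, and its solutions are spanned by the $k$-trajectories.

In (b), the added equations hold on $\bigwedge^k\mathbb R^s$. They imply that $y=u+v\wedge e^{s+1}$, with $u\in\bigwedge^k\mathbb R^s$ and $v\in\bigwedge^{k-1}\mathbb R^s$. Since $Be^{s+1}=0$ and $Ae^{s+1}=e^{s+1}$, Eq. (6) becomes
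$$\dot u=J^{[k]}u+v\wedge e^{s+1}.$$
Hence $v=0$ and $\dot u=J^{[k]}u$, which proves exactness. ∎

Each value in Thm. 1 is at least $s+1>k$, so these rules give the required upper bounds.

**Remark 1.** If $n-s=1$, then every $y$ has the form $u+v\wedge e^{s+1}$, so (6) alone is exact. This explains the restriction in Thm. 1(b).

## 5 Lower bounds for time-invariant systems

The idea is that a low-degree equation cannot detect whether an infinite eigenvalue has become finite. In discrete time, the product of a large eigenvalue and a small one can take any value. In continuous time, so can the sum of two large eigenvalues.

### 5.1 Moving an eigenvalue to infinity

Fix $X\in\mathbb R^{n\times k}$ of rank $k$ and $M\in\mathbb R^{k\times k}$. Let $\mathcal E(q)$ be the set of pairs in $\mathcal S(q)$ whose finite eigenvalues are real and that satisfy $AX=BXM$. This set is invariant under left multiplication by invertible matrices, so its closure is invariant under left multiplication by all $n\times n$ matrices.

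**Proposition 4.** *If $(A,B)\in\overline{\mathcal E(q')}$ and $T\in\mathbb R^{n\times n}$ has rank at most $n-m(q)$, then $(TA,TB)\in\overline{\mathcal E(q)}$.*

*Proof.* By continuity we may take $(A,B)\in\mathcal E(q')$. Absorbing $P$ into $T$ and $Q$ into $X$, assume that
$$A-\lambda B=\operatorname{diag}(J'-\lambda I_{s+1},\ I-\lambda N').$$
The lower block $W$ of $X$ satisfies $W=N'WM$, so $W=0$. Thus the range of $X$ is invariant under $J'$. Since the eigenvalues are real, we may assume that $J'$ is upper triangular and that this range is $\operatorname{span}(e^1,\dots,e^k)$. As $k\le s$, row $s+1$ of $X$ is zero.

The matrix $N'$ has $m-1$ blocks of size $\nu$, and $\dim\ker T\ge m$. Hence there is a nonzero $b\in\ker T$ that vanishes in the last position of each of these blocks.

Assume first that $b_{s+1}\ne0$ and, if $\nu\ge2$, that $b$ is nonzero in the last position of the block that was shortened to size $\nu-1$. Scale so that $b_{s+1}=1$. Let $\mu:=J'_{s+1,s+1}$ and define
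$$\tilde A-\lambda\tilde B:=A-\lambda B+(1-\mu+\lambda)\,b\,(e^{s+1})^{\top}.$$
Then $T\tilde A=TA$, $T\tilde B=TB$ and $\tilde AX=\tilde BXM$.

We claim that $(\tilde A,\tilde B)\in\mathcal E(q)$. Let $c$ consist of the last $n-s-1$ entries of $b$, and let $J$ be the leading $s\times s$ block of $J'$. Subtracting constant multiples of row $s+1$ from the later rows brings the pencil to the form
$$\begin{bmatrix}J-\lambda I&F-\lambda E\\0&I-\lambda\tilde N\end{bmatrix},\qquad \tilde N:=\begin{bmatrix}0&0\\-c&N'\end{bmatrix}.$$
The off-diagonal block can be removed by constant block operations if $JY+Z=-F$ and $Y+Z\tilde N=-E$ have a solution. They do, because the map $Y\mapsto JY\tilde N$ is nilpotent.

By the choice of $b$, $(N')^{\nu-1}c=0$. Thus the first canonical vector generates a Jordan chain of $\tilde N$ of length at most $\nu$. Its first $\nu$ iterates project onto a basis of the space formed by the first coordinate and the shortened block. Together with the canonical vectors of the other blocks, they form a Jordan basis with block sizes $q$. This proves the claim, and hence $(TA,TB)=(T\tilde A,T\tilde B)\in\overline{\mathcal E(q)}$.

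For a general $b$, choose $b^i\to b$ that keep the $m-1$ prescribed zeros and satisfy the two assumptions. Apply the above to $T\,(I-b^i(b^i)^{\top}/|b^i|^2)$, which annihilates $b^i$ and converges to $T$. ∎

### 5.2 Solutions that cannot be excluded

In the rest of this section we consider settings (a) and (b) of Thm. 1, and $d$ denotes the value stated there.

**Proposition 5.** *Let $A=\operatorname{diag}(J,I)$ and $B=\operatorname{diag}(I_s,N)$, with $J=\operatorname{diag}(\mu_1,\dots,\mu_s)$. In setting (a), assume that $\mu_1=0$. There is a canonical vector $z\in\mathbb R^{\binom nk}$ such that every equation $f$ of every rule satisfies*
$$f(TA,TB;y_\theta)=0\quad\text{for all }\theta\in\mathbb R\text{ and all }T\text{ with }\operatorname{rank}T<d.\tag{7}$$
*Here $y_\theta(j):=\theta^jz$ in (a), and $y_\theta(t):=\exp(\theta t)z$ in (b).*

*Proof.* (a) Let $X:=[e^1\ \cdots\ e^{k-1}\ e^{s+1}]$ and $z:=X^{(k)}$. By continuity, assume that $\gamma:=\mu_2\cdots\mu_{k-1}\neq0$, where an empty product is one. Replace $A_{11}$ by $\varepsilon\theta/\gamma$ and $B_{s+1,s+1}$ by $\varepsilon\ne0$. The resulting pair $(A_\varepsilon,B_\varepsilon)$ lies in $\mathcal E(q')$ for
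$$M=\operatorname{diag}(\varepsilon\theta/\gamma,\mu_2,\dots,\mu_{k-1},1/\varepsilon).$$
Every system in $\mathcal E(q)$ has the $k$-trajectory $(XM^j)^{(k)}=\theta^jz$, so $f(\cdot\,;y_\theta)$ vanishes on $\overline{\mathcal E(q)}$. Prop. 4 gives $f(TA_\varepsilon,TB_\varepsilon;y_\theta)=0$. Now let $\varepsilon\to0$.

(b) Let $\ell:=s+\nu+1$ if $m\ge2$, and $\ell:=s+2$ if $m=1$. Put $X:=[e^1\ \cdots\ e^{k-2}\ e^{s+1}\ e^\ell]$ and $z:=X^{(k)}$. Replace $B_{s+1,s+1}$ by a small $\varepsilon\neq0$ and $B_{\ell\ell}$ by $\varepsilon'$, where
$$\mu_1+\dots+\mu_{k-2}+1/\varepsilon+1/\varepsilon'=\theta.$$
Then $\varepsilon'\to0$ as $\varepsilon\to0$. The resulting pair $(A,B_\varepsilon)$ lies in $\mathcal E((q')')$ for a triangular matrix $M$ with trace $\theta$.

Apply Prop. 4 first to $q'$ and $T$, and then to $q$ and a projector onto the range of $T$. Both matrices have rank at most $n-m^*$, so $(TA,TB_\varepsilon)\in\overline{\mathcal E(q)}$. Every system in $\mathcal E(q)$ has the $k$-trajectory $(X\exp(Mt))^{(k)}=y_\theta(t)$. We conclude as in (a). ∎

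**Proposition 6.** *In settings (a) and (b), no rule of degree less than $d$ is tractable on all of $\mathcal S(q)$. If such a rule is linear, then in (a) it is non-tractable whenever $\det A=0$, and in (b) it is non-tractable at every system in the class.*

*Proof.* Take $T$ diagonal in (7). By (F1), Eq. (7) holds also for $T=I$. Thus, at the systems of Prop. 5, all the $y_\theta$ solve the rule. They share the initial value $z$, which proves the first assertion.

Now let the rule be linear, let $P=Q=I$, and fix $\theta$. The existence of a nonzero solution of the form $\theta^jv$ [$\exp(\theta t)v$] is a rank condition on linear equations in $v$. It is therefore given by polynomial equations in $J$. By the first part, applied after a change of coordinates, it holds for every $J$ that is diagonalizable over $\mathbb R$ and, in (a), singular.

In (b), these matrices include a nonempty open set, so the condition holds for all $J$. In (a), write a singular $J$ as $YZ$ with $Y,Z^{\top}\in\mathbb R^{s\times(s-1)}$. A nonempty open set of pairs $(Y,Z)$ gives distinct real eigenvalues, so the condition holds for all singular $J$.

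Finally, $\binom nk+1$ distinct nonzero values of $\theta$ give linearly independent solutions. Some nontrivial combination of them vanishes at time zero. ∎

### 5.3 The number of terms

Each entry of $A^{(k)}$ has $k!$ terms. The entries of a tractable rule must be longer.

**Proposition 7.** *In settings (a) and (b), every linear rule that is tractable on all of $\mathcal S(q)$ has a coefficient with at least $d!$ terms, as a polynomial in $(A,B)$. For $\nu=1$ this bound is attained.*

*Proof.* Take a system from Prop. 5, and let $\alpha$ be the position of the nonzero entry of $z$. The functions $\theta\mapsto\theta^j$ [$\theta\mapsto\theta^i\exp(\theta t)$] are linearly independent. Hence (7) implies that each coefficient $g$ multiplying a value of $y_\alpha$, or of one of its derivatives, satisfies $g(TA,TB)=0$ whenever $\operatorname{rank}T<d$. Factoring $T$ through dimension $d-1$ extends this identity to complex $T$.

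Some such $g$ is nonzero at $T=I$, since otherwise every $y_\theta$ would solve the rule. By (F2), the polynomial $T\mapsto g(TA,TB)$ has at least $d!$ terms. Every entry of $TA$ and $TB$ is a scalar multiple of a single entry of $T$, so $g$ has at least as many terms.

If $\nu=1$, then $d=s+1$ and $\delta_d=s$. The entries of $C_d$ are, up to sign, $d$-minors of $[B\ \ A]$, and have $d!$ terms. The coefficients in (3) and (6) have at most $k\cdot k!<d!$ terms. ∎

## 6 The lower bound for time-varying systems

Here the solution that cannot be excluded is an impulse.

**Proposition 8.** *Consider a rule for $\mathcal S_{\rm tv}(q)$ of degree at most $h=(\nu-1)n+s$, and a system in this class with $\det A(\tau)=0$ for some $\tau\ge1$. At this system the rule has a solution with $|y(\tau)|=1$ and $y(j)=0$ for all $j\ne\tau$. Since $y\equiv0$ is also a solution, the rule is not tractable there.*

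*Proof.* By continuity and compactness of the unit sphere, we may assume that $\operatorname{rank}J(\tau)=s-1$ and that every other $J(j)$ is invertible. A change of coordinates then gives the system $S^0$ with
$$P(j)=Q(j)=I,\qquad J(\tau)=\operatorname{diag}(0,1,\dots,1),\qquad J(j)=I\quad(j\ne\tau).$$
Let $y^0(\tau):=e^1\wedge\dots\wedge e^{k-1}\wedge e^{s+1}$, and $y^0(j):=0$ otherwise. It suffices to show that $y^0$ solves every rule of degree at most $h$ at $S^0$. The normalization is immaterial, because rescaling $y$ turns a rule into another rule of the same degree.

Call the $n$ scalar equations in (2) the *rows at time $j$*. To *delete* a row means to replace it by $0=0$.

A Jordan block of size $\ell$ contributes the rows $w_{i+1}(j+1)=w_i(j)$, where $w_{\ell+1}:=0$. The $w$-variables therefore split into disjoint *chains*. A chain $\rho$ has variables $\rho(a),\dots,\rho(b)$, where $\rho(j)$ is a coordinate of $w(j)$, and rows
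$$\rho(j+1)=\rho(j),\qquad a\le j\le b,$$
with the convention $\rho(j):=0$ for $j>b$. Its variables occur in no other rows. Exactly $n-s$ chains have a variable at time $\tau$.

Let $\pi$ be the chain that starts with $x_{s+1}(\tau)$. Its last row is at time $\kappa:=\tau+\nu-1$. Write $\sigma(j):=\xi_s(j)$. As $s\ge2$, the rows of $\sigma$ are $\sigma(j+1)=\sigma(j)$ for all $j$.

Let $\mathcal K$ be the set of systems $S$ such that $(S,y^0)$ is an entrywise limit of pairs $(S',y')$, where $S'\in\mathcal S_{\rm tv}(q)$ and $y'$ is a $k$-trajectory of $S'$ that vanishes after time $\tau$. Every equation of the rule holds at $(S,y^0)$ for $S\in\mathcal K$. Moreover, $\mathcal K$ is closed under:

- entrywise limits;
- replacing the rows at each time by arbitrary linear combinations of them;
- invertible linear substitutions in $x(j)$ at times $j>\tau$.

*Step 1: crossing two rows.* For $\tau\le i\le\kappa$, let $S^i$ be $S^0$ with the rows of $\sigma$ and $\pi$ at time $i$ replaced by
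$$\sigma(i+1)=\pi(i),\qquad \pi(i+1)=\sigma(i).\tag{8}$$
We claim that $S^i\in\mathcal K$.

Change the row of $\sigma$ at time $\tau-1$ to $\sigma(\tau)+\varepsilon\pi(\tau)=\sigma(\tau-1)$, with $\varepsilon\ne0$, and introduce the variables
$$(\tilde\sigma,\tilde\pi):=\begin{cases}(\sigma+\varepsilon\pi,\ \sigma),&\tau\le j\le i,\\(\pi+\varepsilon\sigma,\ \pi),&j>i.\end{cases}$$
In these variables the system is $S^0$, up to invertible row combinations. So it belongs to $\mathcal S_{\rm tv}(q)$.

Its solution starting from $\varepsilon e^s$ has $\tilde\sigma(\tau)=\varepsilon$ and $\tilde\pi(\tau)=0$, that is, $x(\tau)=e^{s+1}$. Its solutions starting from $e^1,\dots,e^{k-1}$ are constant up to time $\tau$, and the first of them vanishes afterwards. The wedge product of these $k$ solutions is $O(\varepsilon)$ before time $\tau$, and equals $y^0$ from time $\tau$ on. Letting $\varepsilon\to0$ proves the claim.

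*Step 2: deleting rows.* Let $Z$ be any set of $n-s$ rows of $S^0$ at times $\tau,\dots,\kappa$. We claim that deleting $Z$ from $S^0$ gives a system in $\mathcal K$. It is enough to prove this for some subset of $Z$.

In each case below we start from $S^i$ and make a substitution that depends on a parameter $L$. We restore the rows at times other than $i$, using the uncrossed rows of $\sigma$ and $\pi$ at those times. We then let $L\to\infty$, after dividing the affected row at time $i$ by $L$ where needed.

*Case 1: $Z$ contains the row of $\pi$ at time $i$.* Substitute $L(\sigma-\pi)$ for $\sigma$ at all times after $i$. The first row in (8) tends to $\sigma(i+1)=\pi(i+1)$. Combining this with the second row recovers $\sigma(i+1)=\sigma(i)$. Delete the row of $\pi$.

*Case 2: $Z$ contains the row of $\sigma$ at time $i$.* Substitute $\pi+\sigma/L$ for $\sigma$ at all times after $i$. The first row in (8) tends to $\pi(i+1)=\pi(i)$. Keep this as the row of $\pi$, and delete the other one.

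*Case 3: $Z$ contains the row of $\xi_\ell$ at time $i$, for some $\ell<s$.* Substitute $\xi_\ell+L(\sigma-\pi)$ for $\xi_\ell$ at all times after $i$. This row tends to $\sigma(i+1)=\pi(i+1)$. Use it to turn (8) into the two original rows, and then delete it.

*Case 4: $Z$ contains only rows of chains other than $\pi$.* Only $n-s-1$ of these chains have a variable at time $\tau$. Hence there is a chain $\rho$ for which one of the following holds:

- $\rho$ starts at a time $a>\tau$, and $Z$ contains its row at some time $i\ge a$;
- $Z$ contains two rows of $\rho$, at times $a-1<i$.

In both situations $\tau<a\le i\le\kappa$. In the second, first delete the row of $\rho$ at time $a-1$. Now substitute $\rho+L(\sigma-\pi)$ for $\rho$ at times $a,\dots,i$. No row before time $a$ changes, and the row of $\rho$ at time $i$ tends to $\sigma(i)=\pi(i)$. Use it to turn (8) into the two original rows, and then delete it. This proves the claim.

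*Step 3: counting.* Multiply the $\nu n$ rows of $S^0$ at times $\tau,\dots,\kappa$ by independent scalars. Evaluate an equation of the rule at this system and $y^0$. The result is a polynomial of degree at most $h$ in the scalars. By Step 2, it vanishes whenever at most $\nu n-(n-s)=h$ of them are nonzero. By (F1) it vanishes identically, and in particular when all the scalars equal one. ∎

This completes the proof of Thm. 1.

**Remark 2.** Prop. 8 covers every system in $\mathcal S_{\rm tv}(q)$ at which (3) is non-tractable. Indeed, suppose that $A(j)$ is invertible for all $j\ge1$. In canonical coordinates, (3) gives
$$y(j)=\operatorname{diag}(J^{-1}(j),N)^{(k)}y(j+1),\qquad j\ge1.$$
Iterating $\nu$ times yields $y(j)\in\bigwedge^k\mathcal V(j)$. Since $B^{(k)}(j)$ is injective on this space, $y(j-1)$ determines $y(j)$.

## 7 An Application: testing for a stable subspace

Consider a uniformly stable system in one of the two discrete-time classes. By [12, Thm. 9], if all solutions of (3) tend to zero, then:

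**(S)** There is a subspace of $\mathcal V(0)$ of dimension $s-k+1$ whose solutions tend to zero.

The converse is false [12, Example 5]. The next result gives the degree needed to recover it.

**Theorem 9.** *Let $2\le k\le s<n$. Consider linear rules all of whose solutions tend to zero at every uniformly stable system in the class that satisfies (S). The least degree of such a rule is $n-m+1$ for (1) on $\mathcal S(q)$, and $(\nu-1)n+s+1$ for (2) on $\mathcal S_{\rm tv}(q)$.*

*Proof.* Suppose that (S) holds, and extend a basis of the subspace in (S) to a basis of $\mathcal V(0)$. Any wedge product of $k$ distinct basis solutions has a factor that tends to zero. The other factors are bounded, by uniform stability. Hence all solutions of the exact rules in Prop. 3 tend to zero.

For the lower bounds, take $J=0$ and $P=Q=I$. Every solution vanishes after one step, so the system is uniformly stable and satisfies (S). For $\mathcal S(q)$, the proof of Prop. 6 shows that a rule of smaller degree has the constant solution $y\equiv z\neq0$. For $\mathcal S_{\rm tv}(q)$, add the impulses of Prop. 8 over all $\tau\ge1$. Each equation is linear and involves finitely many times, so the sum is a solution. It has norm one at every $j\ge1$. ∎

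**Example 2.** Take $k=2$, $A=\operatorname{diag}(0,1/2,1)$ and $B=\operatorname{diag}(1,1,0)$, as in [12, Example 4]. All solutions of (1) tend to zero, yet (3) leaves $y_2$ free. Here $q=(1)$, and up to the order and signs of its rows,
$$C_3=\operatorname{adj}(B)A=\operatorname{diag}(0,0,1).$$
The cubic rule adds the equations $y_2=y_3=0$, and its solutions vanish for $j\ge1$. By Prop. 6 and its proof, no collection of equations of degree at most two in $(A,B)$ that is valid on $\mathcal S((1))$ excludes the solution $y\equiv(0,1,0)^{\top}$.

## 8 Conclusion

For $2\le k\le s<n$, we determined the least degree of a tractable compound for every Jordan structure at infinity in discrete time, and for every structure with $n-s\ge2$ in continuous time. The degree is governed by the dimensions and the largest Jordan blocks at infinity, and not by $k$.

The bounds concern equations in $y$ alone that hold on an entire class. They do not cover formulations with auxiliary unknowns or a prescribed sparsity pattern, and they are not bounds on computation time. The optimal rules constructed here have more equations than unknowns. We do not know the least degree of a tractable compound that is required to be a square pencil.

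## Appendix: Proof of Proposition 2

For the first two assertions, note that $C_dx=0$ means that the defining minors are $o(\lambda^{\delta_d})$ as $\lambda\to\infty$. By the Cauchy–Binet formula, this property is preserved if $[A-\lambda B\ \ Ax]$ is multiplied on the left by $U^{-1}(\lambda)$ and on the right by $\operatorname{diag}(V(\lambda),1)$, where $U,V$ have invertible limits at infinity. In particular, we may take $P=Q=I$.

We have $J-\lambda I=\lambda(J/\lambda-I)$, and for a block of size $\ell$,
$$(I-\lambda N_\ell)\sum_{i=1}^{\ell}\lambda^{1-i}e^i=\lambda^{1-\ell}e^\ell,\qquad (I-\lambda N_\ell)e^i=\lambda(\lambda^{-1}e^i-e^{i-1})\quad(i\ge2).$$
These identities give $(A-\lambda B)V=U\Delta$, where $V\to I$, $U$ tends to a signed permutation matrix, and $\Delta=\operatorname{diag}(\lambda^{\beta_1},\dots,\lambda^{\beta_n})$. The $\beta_i$ are a permutation of the $\eta_i$, and $\beta_{s+1}=1-\nu$.

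The transformed matrix is $\Delta[I\ \ u]$, where, for $x=(\xi,w)$,
$$Vu=(A-\lambda B)^{-1}Ax=\Big((J-\lambda I)^{-1}J\xi,\ \sum_{i\ge0}\lambda^iN^iw\Big).\tag{9}$$
Its nonzero $d$-minors that use the last column have the form $\pm u_i\prod_{l\in\alpha}\lambda^{\beta_l}$, with $|\alpha|=d$ and $i\in\alpha$. Maximizing the exponent over $\alpha$ shows that
$$C_dx=0\iff \lambda^{\min\{0,\beta_i-\eta_d\}}u_i\to0\ \text{ for all }i.$$

If $d=n-m+1$, then $\eta_d=1-\nu$ is the smallest exponent. The condition is $u\to0$, which by (9) means $w=0$. This proves the first assertion.

If $m^*>m$ and $d=n-m^*+1$, then $m=1$ and $\eta_d=2-\nu$. The condition is that $u_{s+1}/\lambda\to0$ and $u_i\to0$ for $i\ne s+1$. Since $u$ is rational, this says that $u$ tends to a multiple of $e^{s+1}$. By (9), that is equivalent to $x\in\mathcal V\oplus\operatorname{span}(e^{s+1})$. This proves the second assertion.

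For the third, the appended column lies in the range of $H(j)$ exactly when $x(j)=x$ can be continued for $\nu$ steps of (2). In canonical coordinates the $\xi$-part always has a unique continuation, while the $w$-part has one exactly when $w(j)=0$, because $N^\nu=0$. The continuations of $x=0$ are parametrized by the arbitrary vector $w(j+\nu)$. Thus $\operatorname{rank}H(j)=\nu n-(n-s)=h$, and the $(h+1)$-minors defining $C(j)x$ vanish exactly when $x\in\mathcal V(j)$. ∎
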